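\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}
\title{The Matrix Entropy-Power Inequality and Its\\ Equality Case by Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the matrix entropy-power inequality for independent real or complex
variables with finite means and finite differential entropies, by averaging a
data processing inequality over the variance of an added normal noise. For
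matrices of full row rank, the equality condition of Rioul and Zamir is then
deduced from the inequality itself, and is made necessary and sufficient in the
complex case. No transport map, determinant inequality or derivative of entropy
is used.
\end{abstract}

\section{Introduction}

Call a random vector $X=(X_1,\ldots,X_n)^\top$ \emph{admissible} if its
components are independent and each has a density, a finite mean and a finite
differential entropy. Given such an $X$, let $X^*$ have independent centered
normal components with $h(X_j^*)=h(X_j)$. Shannon's entropy-power inequality
(EPI)~\cite{Shannon48} says that a linear combination of the $X_j$ has at least
as much entropy as the same combination of the $X_j^*$. Zamir and
Feder~\cite{ZamirFeder93} showed that several combinations may be taken at once:
\begin{equation}\label{mepi}
h(\A X)\geq h(\A X^*)
\end{equation}
for every $m\times n$ matrix $\A$. Rioul and Zamir~\cite{RioulZamir19}
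determined when equality holds, for $\A$ of rank $m$ and for densities that are
continuous and positive inside their supports: each $X_j$ must be absent from
$\A X$, or linearly recoverable from it, or normal. They also
extended~\eqref{mepi}, and the necessity of this condition, to complex $\A$
and~$X$.

Apart from the original induction~\cite{ZamirFeder93}, the main proofs
of~\eqref{mepi} follow one of two routes. The first differentiates entropy along
a normal perturbation. The derivative is handled through Fisher
information~\cite{ZamirFeder93b}, mean-square error~\cite{GuoShamaiVerdu06}, or
a first-order expansion of mutual information~\cite{Rioul11};
see~\cite{ElFartass26} for the work needed to justify de Bruijn's identity when
variances may be infinite. The second route~\cite{Rioul17,RioulZamir19}
transports $X^*$ to $X$, changes variables in a conditional entropy, and bounds
the determinant of the Jacobian, by diagonalization or by the Cauchy--Binet
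formula~\cite{AJN19}. The equality case is traced through that bound
in~\cite{RioulZamir19}, and complex variables require a differentiable Brenier
map. For finite variances, the equality case also follows from a far more general
theorem of Aras, Courtade and Zhang~\cite{ACZ22}, proved with the F\"ollmer drift.

In this paper we do without these tools, thanks to two observations. First, the
data processing inequality on which Rioul~\cite{Rioul11} based his proof need not
be differentiated: its \emph{average} over the noise variance telescopes and
gives~\eqref{mepi}. Second, the equality case is a consequence of the inequality,
applied once to a noisy copy of $X$ and once conditionally on that copy. Both
arguments cover all admissible vectors, with no continuity or support condition
on the densities, and are the same for real and complex variables. In the complex
case we also obtain the exact equality condition, which is not given
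in~\cite{RioulZamir19}.

\section{A Proof of the Matrix EPI by Averaging}\label{sec:ineq}

The ingredients are (a)~continuity of entropy under small noise; (b)~data
processing and subadditivity; (c)~a shift of the variable in an integral. All
variables are real until Section~\ref{sec:complex}, and $Z$ denotes a standard
normal $n$-vector independent of~$X$.

\subsection{Reduce to a weighted inequality}\label{sec:reduce}

We start with the usual normalization~\cite{Rioul11,RioulZamir19}. If $\A$ has
rank less than $m$, both sides of~\eqref{mepi} are $-\infty$, so let the rank
be~$m$. The gap $h(\A X)-h(\A X^*)$ is unchanged when $X_j$ is divided by a
positive constant and the $j$th column of $\A$ is multiplied by it. It is also
unchanged when $\A$ is multiplied on the left by an invertible matrix. By the
first operation we make $X^*$ standard normal, and by the second we make
$\A\A^\top=\I_m$.

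Let $a_j$ be the $j$th column of $\A$ and put $c_j=\|a_j\|^2$, so that
$\sum_j c_j=m$. Since $\A X^*$ is standard normal,
$h(\A X^*)=m\,h(Z_1)=\sum_j c_jh(X_j)$, and the gap equals
\begin{equation}\label{delta}
\delta(X)=h(\A X)-\sum_{j} c_j\,h(X_j).
\end{equation}
Keeping $\A\A^\top=\I_m$, we shall prove that
\begin{equation}\label{weighted}
\delta(X)\geq 0\quad\text{for every admissible }X,
\end{equation}
whether or not its components have equal entropies. Note that $\delta(Z)=0$ and
that $\delta(\lambda X)=\delta(X)$ for $\lambda>0$.

\subsection{Add normal noise}

The next lemma is standard (compare~\cite{Rioul11,ElFartass26}).

\begin{lemma}\label{lem:cont}
Let $U,V$ be independent random vectors in $\R^k$ with finite means, and let
$h(U)>-\infty$. Then $h(U)\leq h(U+\varepsilon V)<\infty$ for all $\varepsilon$,
and $h(U+\varepsilon V)\to h(U)$ as $\varepsilon\to0$.
\end{lemma}
\begin{IEEEproof}
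Put $U_\varepsilon=U+\varepsilon V$. Conditioning on $V$ gives
$h(U_\varepsilon)\geq h(U)$. In terms of the relative entropy with respect to the
probability density $q(x)=Ce^{-\|x\|}$,
\[
h(U_\varepsilon)=\E\|U_\varepsilon\|-\log C-D(U_\varepsilon\,\|\,q)<\infty .
\]
As $\varepsilon\to0$ we have $\E\|U_\varepsilon\|\to\E\|U\|$. Also
$\liminf D(U_\varepsilon\|q)\geq D(U\|q)$, because relative entropy is lower
semicontinuous under convergence in law~\cite{Posner75}. Hence
$\limsup h(U_\varepsilon)\leq h(U)$.
\end{IEEEproof}

We have $h(\A X)>-\infty$, as is seen by conditioning on all components of $X$
except $m$ whose columns are linearly independent. For $t\geq0$ define
\[
\psi(t)=h(\A X+\sqrt t\,\A Z),\qquad \varphi_j(t)=h(X_j+\sqrt t\,Z_j).
\]
Increasing $t$ amounts to adding further independent normal noise. By
Lemma~\ref{lem:cont}, these functions are therefore finite, nondecreasing and
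right-continuous.

\subsection{Apply data processing}

This step is taken from~\cite{Rioul11}. Fix $t\geq0$ and $s>0$. Let
$Y=X+\sqrt t\,Z$ and $N=\sqrt s\,\A^\top Z'$, where $Z'$ is a standard normal
$m$-vector independent of $(X,Z)$. Then $\A N=\sqrt s\,Z'$ is white with
variance~$s$, whereas $N_j$ has variance $c_js$. By data processing, followed by
subadditivity of entropy and the independence of the~$Y_j$,
\begin{align}
\psi(t+s)-\psi(t)&=I\bigl(N;\A(Y+N)\bigr)\notag\\
&\leq I(N;Y+N)\notag\\
&=h(Y+N)-h(Y)\notag\\
&\leq\sum_j\bigl[\varphi_j(t+c_js)-\varphi_j(t)\bigr].\label{dpi}
\end{align}

\subsection{Average over the noise variance}

Let $f$ be any of the functions $\psi,\varphi_j$, and let $c\geq0$ and $T>0$.
Shifting the variable of integration gives
\[
\int_0^T\!\bigl[f(t+cs)-f(t)\bigr]dt=\int_0^{cs}\!\bigl[f(T+u)-f(u)\bigr]du .
\]
By right-continuity, this quantity divided by $s$ tends to $c\,[f(T)-f(0)]$ as
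$s\downarrow0$. So if we integrate~\eqref{dpi} over $t\in[0,T]$, divide by $s$
and let $s\downarrow0$, we get
\[
\psi(T)-\psi(0)\leq\sum_j c_j\bigl[\varphi_j(T)-\varphi_j(0)\bigr].
\]
In other words,
\[
\delta(X)\geq\delta(X+\sqrt T\,Z)=\delta(Z+X/\sqrt T).
\]
As $T\to\infty$, the right side tends to $\delta(Z)=0$ by Lemma~\ref{lem:cont}.
This proves~\eqref{weighted}, and with it~\eqref{mepi}.

\section{The Equality Case}\label{sec:eq}

We use the terminology of~\cite{RioulZamir19}.

\begin{definition}
The component $X_j$ is \emph{present} if the $j$th column of $\A$ is nonzero. It
is \emph{recoverable} if the $j$th unit row vector lies in the row space of~$\A$.
We write $J$ for the set of indices of the components that are present but not
recoverable.
\end{definition}

\begin{remark}\label{rem:kernel}
The row space is the annihilator of the kernel. Hence $j\in J$ exactly when
$a_j\neq0$ and $v_j\neq0$ for some $v\in\ker\A$. In that case $v_j$ takes every
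value as $v$ ranges over $\ker\A$.
\end{remark}

\begin{theorem}\label{thm:real}
Let $X$ be admissible and let $\A$ be a real $m\times n$ matrix of rank $m$. Then
\eqref{mepi} is an equality if and only if $X_j$ is normal for every $j\in J$.
\end{theorem}

\begin{IEEEproof}
We normalize as in \S\,\ref{sec:reduce}, which affects neither $J$ nor the
normality of any component.

Sufficiency is seen as in~\cite{RioulZamir19}. Take as rows of $\A$ an
orthonormal basis of its row space that begins with the unit vectors of the
recoverable components. The remaining rows vanish outside $J$, and their entries
in $J$ form a matrix $\A_J$ with orthonormal rows. Thus $\A X$ consists of the
recoverable components followed by $\A_JX_J$, where $X_J=(X_j)_{j\in J}$. The
same holds for $X^*$, so by independence
\begin{equation}\label{split}
\delta(X)=h(\A_JX_J)-h(\A_JX_J^*),
\end{equation}
the right side being $0$ if $J$ is empty. If $X_J$ is normal, it is distributed
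as a translate of $X_J^*$, and $\delta(X)=0$.

Conversely, let $\delta(X)=0$ and put $Y=X+Z$. The chain rule gives
\[
h(X_j)+h(Z_j)=h(Y_j,Z_j)=h(Y_j)+h(Z_j|Y_j),
\]
so $h(Z_j|Y_j)$ is finite. The pairs $(Y_j,Z_j)$ are independent, so the $Z_j$
remain independent given $Y=y$, and their conditional law is admissible for
almost every~$y$. Apply~\eqref{weighted} both to $Y$ and to this conditional law:
\begin{align}
h(\A X)+h(\A Z)&=h(\A Y)+h(\A Z\,|\,\A Y)\notag\\
&\geq h(\A Y)+h(\A Z\,|\,Y)\label{chain}\\
&\geq\sum_j c_j\bigl[h(Y_j)+h(Z_j|Y_j)\bigr]\notag\\
&=\sum_j c_j\bigl[h(X_j)+h(Z_j)\bigr].\notag
\end{align}
The two ends differ by $\delta(X)+\delta(Z)=0$, so \eqref{chain} is an equality.
That is, $\A Z$ and $Y$ are independent given $\A Y$. In particular,
$\E[\A Z\,|\,Y]$ is almost surely a function of~$\A Y$.

Let $\gamma$ be the standard normal density. The density
$p_k(y)=\E\,\gamma(y-X_k)$ of $Y_k$ is smooth and positive. Since
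$\gamma'(z)=-z\gamma(z)$, the function $\rho_k=(\log p_k)'$ satisfies
$\rho_k(Y_k)=-\E[Z_k|Y_k]$. Hence $\sum_k a_k\rho_k(y_k)$ agrees almost
everywhere with a function of $\A y$. By continuity,
\begin{equation}\label{shift}
\sum_k a_k\,\rho_k(y_k+v_k)=\sum_k a_k\,\rho_k(y_k)
\end{equation}
for all $y$ and all $v\in\ker\A$.

Now let $j\in J$ and differentiate~\eqref{shift} with respect to~$y_j$. Since
$a_j\neq0$, we get $\rho_j'(y_j+v_j)=\rho_j'(y_j)$, where $v_j$ is arbitrary by
Remark~\ref{rem:kernel}. So $\rho_j'$ is constant, $\log p_j$ is quadratic, and
$Y_j$ is normal. Dividing its characteristic function by that of $Z_j$ shows that
$X_j$ is normal.
\end{IEEEproof}

\begin{remark}
Chains like~\eqref{chain} are familiar from the doubling
method~\cite{GengNair14,AJN19}; one is used in~\cite[Prop.~13]{ACZ22} to show
that extremizers are closed under convolution. Here the second summand is a
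normal vector in place of a copy of $X$, so a single application
yields~\eqref{shift}. Concluding from a functional equation for the scores
$\rho_k$ is classical for Shannon's EPI~\cite{Stam59,Dytso17}, where the equation
comes from de Bruijn's identity or its mean-square counterpart.
\end{remark}

\section{Extension to the Complex Case}\label{sec:complex}

Identify $\C$ with $\R^2$ when speaking of densities, entropies and normality. A
normal variable need not be circularly symmetric, but the $X_j^*$ are now taken
to be so. ``Standard normal'' means that all real and imaginary parts are
independent $\mathcal N(0,1)$ variables. The set $J$ is defined as before, with
the row space taken over~$\C$.

\begin{theorem}\label{thm:complex}
Inequality~\eqref{mepi} holds for every complex $m\times n$ matrix $\A$ and every
admissible $X$ in $\C^n$. If $\A$ has rank $m$, equality implies that $X_j$ is
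normal for every $j\in J$.

More precisely, normalize so that $X^*$ is standard normal and $\A\A^\dag=\I_m$,
and put $\P=\A^\dag\A$. Then equality holds if and only if the $X_j$, $j\in J$,
are normal and their pseudo-variances $\beta_j=\E[(X_j-\E X_j)^2]$ satisfy
\begin{equation}\label{pseudo}
P_{jk}\,\beta_k=\overline{P_{jk}}\,\beta_j\qquad(j,k\in J).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For the first two assertions, repeat Sections~\ref{sec:ineq} and~\ref{sec:eq}
with $\A^\dag$ in place of $\A^\top$. By circular symmetry, $\A Z$ is again
standard normal and $N_j$ is distributed as $\sqrt{c_js}\,Z_j$, so
Section~\ref{sec:ineq} is unchanged. In Section~\ref{sec:eq}, $\rho_k$ is the
gradient of $\log p_k$, read as a complex number, and~\eqref{shift} is
differentiated in the real and imaginary parts of $y_j$. As $\ker\A$ is a complex
subspace, $v_j$ ranges over all of $\C$. So $\log p_j$ has a constant Hessian,
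and $X_j$ is normal.

It remains to identify the normal vectors $X_J$ that give equality. We may assume
that $J$ is not empty. By~\eqref{split}, we may then replace $(\A,X)$ by
$(\A_J,X_J)$, which replaces $\P$ by its $J\times J$ block. So let $X$ be normal
and centered, with $m<n$. Its covariance, as a symmetric real-linear operator
on~$\C^n$, is
\[
(\K y)_j=\tfrac12(\alpha_jy_j+\beta_j\overline{y_j}),\qquad
\alpha_j=\E|X_j|^2 .
\]
We claim that $\delta(X)=0$ if and only if $\K\P=\P\K$.

Suppose that $\delta(X)=0$. Here $(\rho_k(y_k))_k=-(\K+\I)^{-1}y$, so
\eqref{shift} says that $\ker\A$ is invariant under $(\K+\I)^{-1}$, and hence
under~$\K$. Being symmetric, $\K$ then commutes with $\P$, the orthogonal
projection onto $(\ker\A)^\perp$.

Suppose that $\K\P=\P\K$, and complete $\A$ to a unitary matrix by rows $\A'$,
whose weights are $1-c_j$. The jointly normal vectors $\A X$ and $\A'X$ are
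uncorrelated, so $h(\A X)+h(\A'X)=\sum_jh(X_j)$. Thus the quantities~\eqref{delta}
for $\A$ and for $\A'$ add up to zero. Both are nonnegative, so both vanish. This
proves the claim.

Separating the linear and conjugate-linear parts of $\K\P=\P\K$ gives
$P_{jk}\alpha_k=P_{jk}\alpha_j$ and~\eqref{pseudo}. The first condition follows
from the second. Indeed, $P_{jk}\neq0$ forces $|\beta_j|=|\beta_k|$, while
equality of the entropies means that $\alpha_j^2-|\beta_j|^2$ does not depend
on~$j$.
\end{IEEEproof}

Condition~\eqref{pseudo} always holds for circularly symmetric variables, for
which $\beta_j=0$. For $\A=(1,1)/\sqrt2$ it reads $\beta_1=\beta_2$, which is the
familiar requirement of equal covariances in the two-dimensional EPI. For finite
variances, a description of the extremizers in terms of critical subspaces is
also contained in~\cite[Thm.~16]{ACZ22}.

\end{document}
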